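# Hiding solutions from parity tests in random 3-SAT: Two generators and their limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bias of a generator of satisfiable 3-SAT formulae is the largest absolute mean of a product of negation signs, given the random choice of variables in the clauses. At clause density $\alpha>1$, the generators of Barthel et al. have at least inverse-polynomial bias for every fixed choice of their parameters. For every constant $\alpha\ge1$, we construct a linear-time generator on $N$ variables whose signs are exactly $\Omega(N)$-wise independent and have bias $e^{-\Omega(N)}$. Its hidden solution departs from the XOR-SAT case on a fraction of order $\alpha^{-1/2}$ of the clauses, and this order is optimal for such bias. With $N^a$ clauses, superpolynomially small bias is attainable for $1\le a<7/5$, and no generator attains it for $a>7/5$. Below this threshold, our second generator reaches any fixed inverse-polynomial bias in polynomial time, and smaller bias in superpolynomial time. The results are unconditional. They concern parity tests and do not establish hardness for arbitrary algorithms.

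---

Random problems with a known solution serve as benchmarks for incomplete solvers and as candidates for one-way functions. In both roles, the solution should leave no usable trace in the instance. Proving this against all efficient algorithms is out of reach. One can, however, fix a large class of tests and ask exactly how well a solution can be hidden from it.

For 3-SAT, Barthel, Hartmann, Leone, Ricci-Tersenghi, Weigt and Zecchina [1] proposed to draw clauses independently, with probabilities tuned to cancel the mean local field. One parameter is then left. At one end of its range the formula is a disguised linear system modulo 2, which Gaussian elimination solves. Everywhere else, the pair couplings are correlated with the solution. The later ensembles of Refs. [2–4] also have independent clauses and face the same alternative, and spectral methods exploit the correlation at large density [5,6].

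In this Letter we show that correlations between clauses remove both traces at once, and we determine how far this can go. We consider *parity tests*, which examine one product of negation signs [7]. They are a standard model for linear-algebraic attacks in cryptography [8,9]. They also control cycle statistics and the trace moments used by spectral methods.

Small bias is known for local pseudorandom generators of larger arity [8] and for noisy sparse linear systems [9,10]. Independent noise, however, makes the hidden assignment violate clauses. Formulae with $k$-wise independent clauses were studied in Ref. [11]. The closest limitation is due to Feige, Kim and Ofek [12], who found short witnesses of unsatisfiability for random formulae with $O(N^{7/5})$ clauses; see also Ref. [13]. Our impossibility statements adapt their argument and Feige's XOR principle [14]. Our main contribution is the two generators that match them.

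A formula has $N$ variables and $M=\alpha N$ clauses, each with three *positions* $(\mu,a)$. As in Ref. [1], the variables $i(\mu,a)$ in these positions are independent and uniform. They form the hypergraph $H$, and "with high probability" (w.h.p.) always refers to $H$. Each position carries a sign $c_{\mu a}=\pm1$. Under an assignment $S\in\{\pm1\}^N$, its literal has the value
$$y_{\mu a}=c_{\mu a}S_{i(\mu,a)},$$
where $+1$ means true.

A *generator* receives $H$ and outputs random signs $c$ together with a satisfying assignment $S$. For a set $\pi$ of positions, write $c_\pi$ for the product of its signs. The *bias* of the generator on $H$ is
$$\gamma=\max_{\pi\neq\emptyset}\big|\mathbb E[c_\pi\mid H]\big| .$$
The set $\pi$ may thus depend on $H$ in any way. If a function of the signs has Fourier coefficients of total absolute value $W$, its mean differs from that under uniform signs by at most $\gamma W$.

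A clause has *type* 0, 1 or 2 according to the number of its literals that are false under $S$. In the zero-field family of Ref. [1], the types have probabilities $p_0$, $3p_1$ and $3p_2$, where
$$p_0=\frac{1-\varepsilon}{4},\qquad p_1=\frac{\varepsilon}{6},\qquad p_2=\frac{3-\varepsilon}{12}.\tag{1}$$
The type-1 clauses are exactly those violating the parity equation $y_{\mu1}y_{\mu2}y_{\mu3}=1$. Their fraction $\varepsilon/2$ measures the distance from XOR-SAT.

Let $m(x)$ be the mean absolute value of a sum of Poisson$(x)$ many independent uniform signs, and put
$$\varepsilon_0(\alpha)=\frac{2m(\alpha)}{3\alpha}\sim\frac23\sqrt{\frac{2}{\pi\alpha}}\qquad(\alpha\to\infty).$$
Throughout, $N$ is large and $C$ denotes absolute constants.

**Theorem 1.** *Fix $\alpha\ge1$.*

*(a) For every $0<\varepsilon<\varepsilon_0(\alpha)$ there are $\beta>0$ and a generator running in time $O(N)$ [15] with the following properties. W.h.p., any set of at most $\beta N$ signs is exactly uniformly distributed, and $\gamma\le e^{-\beta N}$. The expected fractions of the three clause types tend to those given by (1).*

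*(b) For any generator with $\gamma\le\exp(-\log^3N)$ w.h.p., the expected fraction of type-1 clauses is at most $C/\sqrt\alpha+o(1)$.*

At $\alpha=4.3$ one has $\varepsilon_0\approx0.249$, so part (a) covers $0.19\le p_0<1/4$.

**Theorem 2.** *Let $\alpha=\alpha(N)\ge1$ and $\Lambda=N/\alpha^{5/2}$.*

*(a) Suppose $\Lambda\ge\log^6N$, and let $R$ be even with $2\le R\le\Lambda^{1/36}$. There is a generator that w.h.p. has $\gamma\le\Lambda^{-R/36}$ and expected running time $N^{O(R)}$.*

*(b) If $\Lambda\le\log^{-4}N$, then w.h.p. every generator has $\gamma\ge\exp(-C\log^2N)$. If $\Lambda\le N^{-\delta}$ for a fixed $0<\delta\le1/10$, then w.h.p. every generator has $\gamma\ge N^{-C/\delta}$.*

The parts (b) place no restriction on running time.

We begin with independent clauses, to see what must be repaired. All generators considered here first draw the truth values $y$, with a true literal in every clause. They then draw an independent uniform $S$ and set $c_{\mu a}=y_{\mu a}S_{i(\mu,a)}$. Call $\pi$ *closed* if every variable occupies an even number of its positions. Averaging over $S$ gives
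$$\mathbb E\,c_\pi=\begin{cases}\mathbb E\,y_\pi&\text{if $\pi$ is closed},\\0&\text{otherwise}.\end{cases}\tag{2}$$

If the literals have a nonzero mean, two occurrences of one variable already give constant bias. In the family (1), the law of a clause is
$$8\Pr(y)=1+(1-\varepsilon)y_1y_2y_3-\frac\varepsilon3(y_1y_2+y_1y_3+y_2y_3).\tag{3}$$
A cycle of $\ell$ clauses therefore gives bias $(\varepsilon/3)^\ell$. For fixed $\alpha>1$, the first two positions of the clauses form a graph of average degree above 2, which has a cycle of length $O(\log N)$. So $\gamma\ge N^{-O(1)}$ for fixed $\varepsilon>0$. For $\varepsilon=0$, the $M>N$ parity equations are linearly dependent, and $\gamma=1$.

Our first generator keeps the correlation inside a clause but stops it from propagating. We use the fact, familiar from Håstad's test for 3-SAT [16], that a clause is satisfied whenever $y_1y_2\le y_3$. By continuity, we can choose $\rho\in(0,1)$ with $\varepsilon=2m(\rho\alpha)/(3\alpha)$. The generator has four steps.

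1. Declare each variable a *centre*, independently with probability $2/3$.
2. Give each clause a coin that succeeds with probability $\rho$. The clause is *active* if its coin succeeds and it contains both a centre and a non-centre. It then chooses uniformly a position holding a centre and a position holding a non-centre. These are called its first and second positions, and the remaining one is its third. The *star* of a centre consists of the active clauses having that centre in first position.
3. In each inactive clause, draw $y$ uniformly subject to $y_1y_2y_3=1$.
4. In each star, draw independent uniform signs $B_\mu$ and $t_\mu$, and let $s=\sum_\mu B_\mu$. If $s\le0$, put $A=B$. If $s>0$, obtain $A$ from $B$ by reversing a uniformly chosen set of $s$ positive entries. The first, second and third literals of $\mu$ receive the values $t_\mu$, $t_\mu A_\mu$ and $B_\mu$.

We call this the *reflection generator*, since $\sum_\mu A_\mu=-|s|$. It runs in linear time, and all clauses are satisfied because $A_\mu\le B_\mu$. In a star of $n$ clauses, the $A_\mu$ are exchangeable and $\mathbb E(\sum A_\mu)^2=\mathbb Es^2=n$. Hence
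$$\mathbb E\,A_\mu A_\nu=0\qquad(\mu\ne\nu),\tag{4}$$
although each $A_\mu$ has negative mean.

*Proof of Theorem 1(a).* We first compute the clause types. A clause is active with probability $2\rho/3+o(1)$, so the size of a star is asymptotically Poisson$(\rho\alpha)$. The type-1 clauses are those reversed in step 4, and a star has $\max(s,0)$ of them. Their expected fraction tends to $m(\rho\alpha)/(3\alpha)=\varepsilon/2$. Every literal is true with probability $1/2$, which forces the other two fractions in (1).

Next we need a sparsity property of $H$. If $k\le N/3$ clauses contain at most $(2-\frac1{24})k$ variables, then at least $25k/24$ of their positions repeat an earlier variable. The expected number of such sets is at most
$$\binom Mk2^{3k}\Big(\frac{3k}N\Big)^{25k/24}\le\Big[24e\alpha\Big(\frac{3k}N\Big)^{1/24}\Big]^k .$$
Choose $\beta_1>0$ so that the bracket is at most $1/2$ for $k\le\beta_1N$. The sum over these $k$ tends to zero by dominated convergence. Thus w.h.p.
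$$\text{any $k$ clauses with $1\le k\le\beta_1N$ contain more than $(2-\tfrac1{24})k$ variables.}\tag{5}$$

Let $\pi\neq\emptyset$ be closed and touch $k\le\beta_1N$ clauses. Condition on steps 1 and 2, and suppose that $\mathbb E\,y_\pi\ne0$. This expectation factorizes over stars and inactive clauses, so every factor is nonzero.

A touched inactive clause must then have all three positions in $\pi$. By averaging over $t_\mu$, a touched active clause must contribute $A_\mu$, $B_\mu$ or $A_\mu B_\mu$ to $y_\pi$. We call these the forms $A$, $B$ and $AB$. The touched clauses of a star cannot all have form $B$, since the $B_\mu$ are independent and uniform. By (4), they cannot consist of exactly two clauses of form $A$.

We count the variables of the touched clauses by giving them charges:

- Every position of a touched clause, except the first position of an active clause, charges its variable $1/2$ if it lies in $\pi$, and $1$ otherwise.
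- Every touched star charges its centre $1/2$ if an odd number of its first positions lie in $\pi$, and $1$ otherwise.

Each of these variables receives some charge. Since $\pi$ is closed, it receives an even number of half-charges. The total charge is therefore at least the number of variables.

Define the *saving* of a star or inactive clause as twice its number of touched clauses, minus the charge it gives. A touched inactive clause saves $1/2$. A star with $n\ge1$ touched clauses, $n'$ of them of form $AB$, saves $(n+n')/2$ minus the charge given to its centre by the second rule. There are three cases.

- For $n\ge3$, the saving is at least $n/2-1\ge n/6$.
- For $n=2$, either $n'\ge1$ or the two forms are $A$ and $B$. In both cases the saving is at least $1/2$.
- For $n=1$, the form $AB$ saves $1/2$ and the form $A$ saves $0$. In the latter case we call the star *bare*.

If $k'$ touched clauses lie outside bare stars, the total saving is thus at least $k'/6$.

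The centre of a bare star must occupy a second position of $\pi$. That position is not in a bare star, because the positions of $\pi$ in a bare star hold only its own centre and a non-centre. Distinct bare stars have distinct centres, so $k-k'\le3k'$. The total saving is at least $k/24$, contradicting (5). Together with (2), this shows that $\mathbb E\,c_\pi=0$ whenever $\pi\ne\emptyset$ touches at most $\beta_1N$ clauses. Exact independence follows.

Now let $\pi$ touch more than $\beta_1N$ clauses. Call a clause *regular* if its variables are distinct and have degrees at most $D$. W.h.p. the squared degrees sum to $O(N)$, and $o(N)$ clauses repeat a variable. For a large constant $D$, at most $\beta_1N/2$ clauses are then irregular.

For each touched regular clause $\mu$, fix two of its positions $a,b$ such that $\{a,b\}$ is not the part of $\pi$ in $\mu$. Consider the event that $\mu$ is active with first position $a$ and second position $b$, and that the coins of all other clauses containing $i(\mu,a)$ fail. Its probability is at least
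$$\kappa=\tfrac19\rho(1-\rho)^D .$$
On this event $\mu$ is alone in its star, so its literals are uniform subject to $y_ay_b=-1$. The mean of $y_\pi$, conditional on steps 1 and 2, is then zero.

The events for two regular clauses use disjoint random choices unless some clause shares a variable with both. Each regular clause conflicts in this way with at most $9D^2$ regular clauses, itself included. We can therefore select at least $\beta_1N/(18D^2)$ mutually independent events, and
$$|\mathbb E\,c_\pi|\le(1-\kappa)^{\beta_1N/(18D^2)}.$$
A sufficiently small $\beta\le\beta_1$ completes the proof. ∎

The argument just given needs the sparsity property (5), which fails well before $\alpha=N^{2/5}$. Our second generator instead starts from the independent ensemble (1), with $p_0$ tending to $1/4$. It cancels the short parities by a rejection step, which is smooth enough to leave the long parities small. The first estimate below is a low-degree likelihood calculation of the kind surveyed in Ref. [17].

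*Proof of Theorem 2(a).* Put
$$\theta=\Lambda^{-1/12},\qquad\varepsilon=\theta^2/\sqrt\alpha,\qquad w=\lfloor\theta^7N/\alpha^2\rfloor .$$
Then $\theta\to0$, $\varepsilon w\sim\Lambda^{1/4}$ and $R\le\theta^{-1/3}<w$. In this proof, the averages $\langle\cdot\rangle$ and the norms refer to uniform signs.

Let $L(c)$ be the density of the independent ensemble relative to uniform signs. By (2) and (3), its Fourier coefficient at $\pi$ vanishes unless $\pi$ is closed and consists of $f$ whole clauses and $g$ pairs of positions in other clauses. In that case it equals $(1-\varepsilon)^f(-\varepsilon/3)^g$. Let $L_k$ collect the terms with $f+g=k$.

A closed set of $\ell$ positions can be split into pairs holding equal variables. A given set of $\ell$ positions is therefore closed with probability at most $(\ell/N)^{\ell/2}$. For $1\le k\le w$ we obtain
$$\begin{aligned}\mathbb E_H\|L_k\|_2^2&\le\binom Mk\sum_{f+g=k}\binom kf\Big(\frac{\varepsilon^2}3\Big)^g\Big(\frac{3k}N\Big)^{3f/2+g}\\&\le\Big[e\alpha\big(3^{3/2}\sqrt{k/N}+\varepsilon^2\big)\Big]^k\le\theta^{3k}.\end{aligned}$$
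By Markov's inequality, with probability $1-O(\theta)$,
$$\|L_k\|_2\le\theta^k\qquad\text{for all }1\le k\le w.\tag{6}$$
Fix such an $H$. Write $L=1+u+v+z$, where $u$, $v$ and $z$ collect the ranges $1\le k\le R$, $R<k\le w$ and $k>w$. Every Fourier coefficient of $z$ has absolute value at most $e^{-\varepsilon w}$.

The *rejection generator* draws $(c,S)$ from the independent ensemble and computes $u(c)$, in time $N^{O(R)}$. It accepts with probability $\phi(u)/2$, where
$$\phi(u)=\frac{\mathbf 1\{|u|\le1/2\}}{1+u},$$
and otherwise starts again. Its output has density $L\phi/\langle L\phi\rangle$.

We use the hypercontractive inequality $\|F\|_q\le(q-1)^{d/2}\|F\|_2$, valid for polynomials of degree at most $d$ and $q\ge2$ [18]. Since $L_k$ has degree at most $3k$, (6) gives
$$\|u\|_{2R}\le\sum_{k\ge1}\big[(2R)^{3/2}\theta\big]^k\le3\sqrt\theta.\tag{7}$$

Let $P=\sum_{j=0}^{R-1}(-u)^j$. Since $R$ is even, $(1+u)P=1-u^R$. Checking $|u|\le1/2$ and $|u|>1/2$ separately gives $|\phi-P|\le2(2u)^R$. Moreover,
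$$L\phi-1=-u^R+Pv+Pz+L(\phi-P).$$
Since $L\ge0$, every $\pi$, including the empty set, satisfies
$$|\langle(L\phi-1)c_\pi\rangle|\le\langle u^R\rangle+\|P\|_2\|v\|_2+|\langle Pzc_\pi\rangle|+2^{R+1}\langle Lu^R\rangle.\tag{8}$$

By (6) and (7), we have $\langle u^R\rangle\le(3\sqrt\theta)^R$, $\|P\|_2\le2$ and $\|v\|_2\le\theta^R$. Also $\|1+u+v\|_2\le2$, so
$$\langle Lu^R\rangle\le2(3\sqrt\theta)^R+|\langle zu^R\rangle|.$$

It remains to bound the two terms containing $z$. The absolute values of the Fourier coefficients of $u$ sum to at most $(5M)^R$. For $P$ and $u^R$ the corresponding sums are at most $R(5M)^{R^2}$. Both terms are therefore at most $R(5M)^{R^2}e^{-\varepsilon w}$. This is less than $\theta^R$, because $\log N\le\Lambda^{1/6}$ implies
$$R^2\log(5M)+R\log(R/\theta)=O(\Lambda^{2/9})=o(\varepsilon w).$$

The right side of (8) is thus at most $C(6\sqrt\theta)^R$. For $\pi=\emptyset$, this shows that the acceptance probability tends to $1/2$. For $\pi\ne\emptyset$, it gives
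$$\gamma\le2C(6\sqrt\theta)^R\le\theta^{R/3}=\Lambda^{-R/36}.\qquad∎$$

We turn to the limits, which hold for arbitrary generators. Both rest on Feige's observation [14] that a solution of a random-looking formula nearly solves its parity equations. A satisfied clause obeys $\prod_a(1-y_a)=0$, that is,
$$1-y_1y_2y_3=\sum_ay_a-\sum_{a<b}y_ay_b .$$
Let $T$ be the number of type-1 clauses and $h_i$ the sum of the signs attached to variable $i$. For $a<b$ define the coupling matrix
$$J^{ab}=\sum_\mu c_{\mu a}c_{\mu b}X_\mu,\qquad X_\mu=e_{i(\mu,a)}e_{i(\mu,b)}^{\top}+e_{i(\mu,b)}e_{i(\mu,a)}^{\top}.$$
Summing over clauses gives
$$2T=\sum_ih_iS_i-\frac12\sum_{a<b}S^\top J^{ab}S.\tag{9}$$

If $\gamma\le1/(9M)$, the Cauchy–Schwarz inequality gives
$$\mathbb E\sum_i|h_i|\le\sqrt{N(3M+9\gamma M^2)}\le2N\sqrt\alpha.\tag{10}$$
Let $J$ be $J^{ab}$, possibly with a set of clauses depending only on $H$ removed. Expanding the trace into products of signs gives
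$$(\mathbb E\|J\|)^{2q}\le\langle\operatorname{tr}J^{2q}\rangle+\gamma(2M)^{2q},\tag{11}$$
where $\langle\cdot\rangle$ again refers to uniform signs.

*Proof of Theorem 1(b).* Fix $a<b$ and view each clause as an edge between $i(\mu,a)$ and $i(\mu,b)$. Put $\Delta=4\alpha$, $r=\lceil\sqrt{\log N}\rceil$ and $q=\lceil\log N\rceil$. Remove all edges at vertices of degree above $\Delta$, and all edges on cycles of length at most $2r$, including loops and double edges.

A degree $d$ has mean $2\alpha$ and variance at most $2\alpha$, so
$$\mathbb E[d\,\mathbf 1\{d>\Delta\}]\le2\,\mathbb E|d-2\alpha|\le2\sqrt{2\alpha}.$$
The expected number of edges on short cycles is at most $\sum_{j\le2r}(2\alpha)^j=o(N)$. The removed edges thus contribute at most $CN\sqrt\alpha$ to the expectation of (9).

For the remaining matrix $J$, the quantity $\langle\operatorname{tr}J^{2q}\rangle$ counts closed walks of length $2q$ that use every edge an even number of times. We count them through non-backtracking walks, as is usual for random signings [19]. Fix the starting vertex. Erasing backtracks leaves a non-backtracking walk of some length $2j$. It still uses every edge an even number of times, so it has at most $j$ distinct edges.

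Depth-first encoding gives at most $2(4\Delta)^j$ choices for this connected edge set. Since the girth exceeds $2r$, the non-backtracking walk is determined by its location after every $r$ steps. This leaves at most $(q+1)^{2q/r+1}\le2^q$ choices.

Finally, lift the original walk to the covering tree. Exactly $q-j$ of its steps move away from its endpoint, and the others are forced. There are at most $4^q\Delta^{q-j}$ such walks. Summing over $j$ and the starting vertex yields
$$\langle\operatorname{tr}J^{2q}\rangle\le3N(32\Delta)^q .$$

When $\gamma\le\exp(-\log^3N)$, the last term of (11) is at most 1, so $\mathbb E\|J\|\le C\sqrt\alpha$. The exceptional hypergraphs contribute $o(M)$ to $\mathbb ET$. By (9) and (10), $\mathbb ET\le CN\sqrt\alpha+o(M)$. ∎

At high density, so few type-1 clauses can no longer randomize all the linear dependencies among the parity equations.

*Proof of Theorem 2(b).* Discarding clauses preserves satisfiability and cannot increase the bias. We may therefore take $M$ to be the least value satisfying the relevant hypothesis. Then $N^{2/5}\le\alpha\le N^{0.45}$.

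An *even cover* is a nonempty set of clauses containing every variable an even number of times. We use Theorem 3.1 of Hsieh, Kothari and Mohanty [20]. It provides a constant $C_0$ such that, for integers $6\le r\le N/C_0$, every 3-uniform hypergraph on $N$ vertices with at least $C_0N\log N\sqrt{N/r}$ edges has an even cover of size at most $r\log_2N$.

W.h.p. at least $3M/4$ clauses form distinct triples of distinct variables. Take $r=\lceil4C_0^2N\log^2N/\alpha^2\rceil$, and remove even covers from these clauses until fewer than $M/2$ remain. We obtain at least $\alpha^3/(C\log^3N)$ disjoint covers.

The product of all signs in a cover equals $-1$ exactly when the cover contains an odd number of type-1 clauses. This happens with probability at least $(1-\gamma)/2$. For $\gamma\le1/2$ it follows that
$$\mathbb ET\ge\frac{\alpha^3}{C\log^3N}.\tag{12}$$

For the opposite bound we use the matrix Khintchine inequality [21]. For symmetric matrices $X_\mu$ and independent uniform signs $\xi_\mu$, it states that
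$$\mathbb E\operatorname{tr}\Big(\sum_\mu\xi_\mu X_\mu\Big)^{2q}\le(2q-1)^q\operatorname{tr}\Big(\sum_\mu X_\mu^2\Big)^q .$$
In our case $\sum_\mu X_\mu^2$ is diagonal. By Chernoff's bound, its entries are w.h.p. at most $8\alpha$. Hence $\langle\operatorname{tr}(J^{ab})^{2q}\rangle\le N(16q\alpha)^q$.

Suppose that $\gamma\le(2M)^{-2q}$. Then (9)–(11) give $\mathbb ET\le CN^{1+1/(2q)}\sqrt{q\alpha}$. Comparison with (12) yields
$$\Lambda\ge\frac{N^{-1/(2q)}}{C\sqrt q\,\log^3N}.$$
With $q=\lceil\log N\rceil$ this contradicts $\Lambda\le\log^{-4}N$. With $q=\lceil1/\delta\rceil$ it contradicts $\Lambda\le N^{-\delta}$. In each case $\gamma>(2M)^{-2q}$, which is the claimed bound. ∎

The table collects the results. Here $\delta>0$ and $K$ are arbitrary constants, and the bounds hold w.h.p.

| Generator | Density $\alpha$ | Bias | Time |
|---|---|---|---|
| Ref. [1], fixed $p_0<1/4$ | constant $>1$ | $\ge N^{-O(1)}$ | linear |
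| Ref. [1], $p_0=1/4$ | constant $>1$ | $1$ | linear |
| Reflection | constant $\ge1$ | $e^{-\Omega(N)}$ | linear |
| Rejection, fixed $R$ | $1\le\alpha\le N^{2/5-\delta}$ | $\le N^{-K}$ | $N^{O(1+K/\delta)}$ |
| Rejection, largest $R$ | $1\le\alpha\le N^{2/5-\delta}$ | $\le\exp(-N^{\delta/15})$ | subexponential |
| Any | $\ge N^{2/5+\delta}$ | $\ge N^{-O_\delta(1)}$ | unrestricted |

In conclusion, the choice between a linear system and a detectable pair signal comes from drawing clauses independently. A reflection inside each star avoids both, while keeping the clause statistics of Ref. [1] in a window $1/4-p_0=O(\alpha^{-1/2})$ of optimal order. Parity tests become unavoidable only at $N^{7/5+o(1)}$ clauses.

Three questions remain open. We have not determined the best constant in the width of the window. We do not know whether one polynomial-time generator reaches superpolynomially small bias at every exponent below $7/5$. Finally, our value of $\beta$ is very small, so whether the reflection generator gives harder benchmarks at practical sizes has to be decided by experiment.

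---

[1] W. Barthel, A. K. Hartmann, M. Leone, F. Ricci-Tersenghi, M. Weigt, and R. Zecchina, Phys. Rev. Lett. **88**, 188701 (2002).

[2] D. Achlioptas, H. Jia, and C. Moore, *Hiding satisfying assignments: two are better than one*, arXiv:cs/0503046.

[3] H. Jia, C. Moore, and D. Strain, *Generating hard satisfiable formulas by hiding solutions deceptively*, arXiv:cs/0503044.

[4] F. Krzakala, M. Mézard, and L. Zdeborová, *Reweighted belief propagation and quiet planting for random K-SAT*, arXiv:1203.5521.

[5] A. Flaxman, *A spectral technique for random satisfiable 3CNF formulas*, SODA 2003.

[6] V. Feldman, W. Perkins, and S. Vempala, *On the complexity of random satisfiability problems with planted solutions*, arXiv:1311.4821.

[7] J. Naor and M. Naor, SIAM J. Comput. **22**, 838 (1993).

[8] E. Mossel, A. Shpilka, and L. Trevisan, *On ε-biased generators in NC⁰*, FOCS 2003; B. Applebaum, A. Bogdanov, and A. Rosen, *A dichotomy for local small-bias generators*, TCC 2012.

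[9] G. Couteau, P. Rindal, and S. Raghuraman, *Silver: Silent VOLE and oblivious transfer from hardness of decoding structured LDPC codes*, CRYPTO 2021.

[10] B. Applebaum, B. Barak, and A. Wigderson, *Public-key cryptography from different assumptions*, STOC 2010.

[11] I. Caragiannis, N. Gravin, and Z. Jiang, *On the satisfiability of random 3-SAT formulas with k-wise independent clauses*, arXiv:2411.03813.

[12] U. Feige, J. H. Kim, and E. Ofek, *Witnesses for non-satisfiability of dense random 3CNF formulas*, FOCS 2006.

[13] V. Guruswami, P. K. Kothari, and P. Manohar, *Algorithms and certificates for Boolean CSP refutation*, arXiv:2109.04415.

[14] U. Feige, *Relations between average case complexity and approximation complexity*, STOC 2002.

[15] Running times count an arithmetic operation or an elementary random draw as one step.

[16] J. Håstad, J. ACM **48**, 798 (2001).

[17] D. Kunisky, A. S. Wein, and A. S. Bandeira, *Notes on computational hardness of hypothesis testing*, arXiv:1907.11636.

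[18] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014), Theorem 9.21.

[19] S. Mohanty, R. O'Donnell, and P. Paredes, *Explicit near-Ramanujan graphs of every degree*, STOC 2020.

[20] J.-T. Hsieh, P. K. Kothari, and S. Mohanty, *A simple and sharper proof of the hypergraph Moore bound*, SODA 2023, arXiv:2207.10850.

[21] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, Ann. Probab. **42**, 906 (2014), Section 7.
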